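# A Shorter Convergence Proof for SVRG with a Sampled Snapshot Gradient and a Corrected Bound for SAMPLEVR

Claude

*Autonomous unpublished manuscript*

## Abstract

SAMPLEVR is a variant of SVRG that estimates the snapshot gradient from a sample. Its main theorem claims that each epoch contracts the training loss up to a residual proportional to the learning rate. We show that this theorem is false as printed, so it cannot be proved at full strength, and we give a short proof of a corrected theorem. The proof telescopes the distance to a point between the snapshot and the optimum, which removes the second-moment lemma of the standard SVRG analysis. It gives a smaller contraction factor and allows every learning rate below $1/L$. Its residual is optimal within a factor of $6/5$ in the original parameter range. We also determine, within a factor of $3/2$, the threshold above which the printed inequality is valid.

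## Introduction

Training a model on $n$ instances often amounts to the problem

$$\min_{\omega\in\mathbb R^p}F(\omega),\qquad F(\omega)=\frac1n\sum_{i=1}^n f_i(\omega),\tag{1}$$

where any regulariser is included in each $f_i$. We write $\omega_*$ for the minimiser and $h(\omega)=F(\omega)-F(\omega_*)$. The smoothness and strong convexity constants are $L$ and $\mu$.

SVRG (Johnson and Zhang 2013) solves (1) in epochs of $m$ stochastic steps with a constant learning rate $\eta$. Each epoch needs the full gradient at a snapshot $\tilde\omega_s$. The paper *Analysis of the Variance Reduction in SVRG and a New Acceleration Method*, which we call the source paper, proposes SAMPLEVR. This method averages only $k_s=s\log(2/\alpha)/\epsilon$ sampled gradients, where $\alpha$ and $\epsilon$ are parameters. The main convergence theorem of that paper (its Theorem 2) claims that

$$\mathbb E h(\tilde\omega_{s+1})\le\delta\,\mathbb E h(\tilde\omega_s)+B_s,\qquad 
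\delta=\frac{1+4L\mu m\eta^2}{\mu m\eta(1-2\eta L)},\quad B_s=\frac{8(1-k_s/n)^2L^2\eta}{1-2\eta L}.\tag{2}$$

Its conditions on $\eta$ and $\delta$ are equivalent to

$$\mu\eta m(1-6\eta L)>1.\tag{3}$$

However, the same sampling error is used throughout an epoch. It moves the point towards which the iterates travel, and a small learning rate does not undo this. For this reason (2) is false in general, and **we prove a corrected theorem rather than the printed one**. Our contributions are the following.

- We prove an epoch bound with contraction factor $\rho=\eta L+(1-\eta L)/(\mu\eta m)$, which is smaller than $\delta$. The proof needs no bound on the second moment of the update direction (Theorem 1).
- For convex components, we recover (2) with its printed constants under an explicit condition on the sample size (Theorem 2).
- We show that this condition is necessary up to a factor of $3/2$ (Theorem 3), and that convexity of the components cannot be dropped (Theorem 4).

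We first review related work. We then analyse a general epoch, apply the result to SAMPLEVR, and evaluate the bounds on explicit instances. Complete proofs are in the support materials after the conclusion.

## Related work

The simplest earlier proof we know for an exact snapshot gradient is that of Johnson and Zhang (2013), recently presented by Lodhi (2026). It bounds gradient differences relative to the optimum, deduces a second-moment bound for the update direction, and telescopes the distance to the optimum. We use it as our benchmark. The support materials of the source paper were not available to us.

Babanezhad et al. (2015) and Shah et al. (2016) extend that argument to inexact snapshot gradients, assuming a bound on the distance from the iterates to the optimum. Frostig et al. (2015) and Lei and Jordan (2017) avoid this assumption through longer analyses, the latter with geometric epoch lengths. Both obtain errors inversely proportional to the sample size, so the order of our residual is not new. Lei and Jordan also point out that the update direction is conditionally biased, and their footnote 18 corrects an earlier version of their own paper on this point.

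Our proof combines two known ideas. The first comes from Katyusha (Allen-Zhu 2017, Lemma 2.4). It compares gradients at the iterate and the snapshot directly, then cancels the resulting inner product by mixing in the snapshot. Katyusha performs this mixing in the algorithm, whereas we perform it only in the analysis. The second is the telescoping identity of optimistic gradient descent (Chiang et al. 2012; Rakhlin and Sridharan 2013), with the snapshot gradient as the hint. Joulani et al. (2020) use optimism to obtain accelerated and variance-reduced methods. We are not aware of an earlier use of this combination for unmodified SVRG, or of the resulting factor $\rho$.

## Analysis of an epoch in a general framework

### Framework

Algorithm 1 describes an epoch of both SVRG and SAMPLEVR. The two methods differ only in the choice of $g$.

> **Algorithm 1** One epoch with an estimated snapshot gradient
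>
> **Require:** a snapshot $\tilde\omega$ and an estimate $g=\nabla F(\tilde\omega)+e$.
>
> 1. Set $\omega_0=\tilde\omega$.
> 2. For $t=0,\dots,m-1$, draw a fresh uniform index $i_t\in\{1,\dots,n\}$ and set
> $$v_t=\nabla f_{i_t}(\omega_t)-\nabla f_{i_t}(\tilde\omega),\qquad\gamma_t=v_t+g,\qquad\omega_{t+1}=\omega_t-\eta\gamma_t.$$
> 3. Return $\tilde\omega^+$, chosen uniformly from $\omega_0,\dots,\omega_{m-1}$.

Let $\mathbb E_t$ denote expectation over $i_t$ given $g$ and all earlier draws. Then

$$\mathbb E_t\gamma_t=\nabla F(\omega_t)+e.\tag{4}$$

Even when $\mathbb Ee=0$, the term $\mathbb E\langle e,\omega_t\rangle$ need not vanish, because $\omega_t$ depends on $e$.

The source paper's Theorem 1 bounds the displacement within an epoch. With $z=\sum_{j<t}\gamma_j$, it amounts to
$$\frac{\langle z,\mathbf 1\rangle^2}{p}\le\|z\|^2\le t\sum_{j<t}\|\gamma_j\|^2.$$
Both inequalities are instances of Cauchy–Schwarz, and we do not need them.

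### The analysis of convergence

**Assumption 1.** *Each $f_i$ is convex and differentiable, and for all $x,\omega$,*
$$f_i(x)\le f_i(\omega)+\langle\nabla f_i(\omega),x-\omega\rangle+\tfrac L2\|x-\omega\|^2.$$

**Assumption 2.** *For some $\mu>0$ and all $x,\omega$,*
$$F(x)\ge F(\omega)+\langle\nabla F(\omega),x-\omega\rangle+\tfrac\mu2\|x-\omega\|^2.$$

Together these imply $\mu\le L$. The source paper does not list convexity of the $f_i$, although it holds in both of its applications. Theorem 4 shows that it cannot be omitted.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $0<\eta<1/L$ and $m\ge1$. Fix $\tilde\omega$, and suppose that $e$ has mean zero and finite variance. Then*
$$\mathbb Eh(\tilde\omega^+)\le\rho\,h(\tilde\omega)+\frac{\mathbb E\|e\|^2}{2\mu(1-\eta L)},\qquad\rho=\eta L+\frac{1-\eta L}{\mu\eta m}.\tag{5}$$

The proof tracks the distance from $\omega_t+\eta g$ to $y=\eta L\,\tilde\omega+(1-\eta L)\omega_*$. Because of the shift by $\eta g$, a step costs $\|v_t\|^2$ rather than $\|\gamma_t\|^2$. The weight $\eta L$ on the snapshot then cancels this cost exactly.

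Table 1 lists the steps that are saved. In exchange, we shift the centre and treat $t=0$ separately. The sampling error, which the benchmark does not cover, takes one completed square.

**Table 1: The standard proof and the proof of Theorem 1.**

| | Johnson–Zhang; Lodhi | Theorem 1 |
|---|---|---|
| Gradient differences to be bounded | two | one |
| Splitting $\gamma_t$ at the optimum by Young's inequality | needed | not needed |
| Bounding a variance by a second moment | needed | not needed |
| Absorbing a multiple of $h(\omega_t)$ | needed | not needed |
| Inexact snapshot gradient | not covered | covered |
| Contraction condition | $\mu\eta m(1-4\eta L)>1$ | $\mu\eta m>1$ and $\eta L<1$ |

For $e=0$ and $\eta L<1/2$, the factor $\rho$ is also smaller than the classical SVRG factor $\big(\frac1{\mu\eta m}+2\eta L\big)/(1-2\eta L)$.

## SAMPLEVR: the corrected convergence bound

SAMPLEVR starts from $\tilde\omega_0=0$ with $g=0$, so it does not move until the first sample is drawn. After that, $g$ is the mean of $k$ freshly sampled component gradients at the snapshot.

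The source paper assumes $\|\nabla f_i\|\le L$. For problem (1), this cannot hold on all of $\mathbb R^p$ together with strong convexity. We use the following weaker condition. It holds if the gradient bound is imposed only at the snapshots, or only on the losses before a common regulariser is added.

**Assumption 3.** *At every snapshot, $\frac1n\sum_i\|\nabla f_i(\tilde\omega_s)-\nabla F(\tilde\omega_s)\|^2\le L^2$.*

**Theorem 2.** *Let Assumptions 1–3 hold, with $n\ge2$ and $0<\eta<1/L$. If epoch $s$ uses $k$ instances sampled without replacement, where $1\le k\le n$, then*
$$\mathbb Eh(\tilde\omega_{s+1})\le\rho\,\mathbb Eh(\tilde\omega_s)+\frac{L^2}{2\mu(1-\eta L)}\cdot\frac{n-k}{k(n-1)}.\tag{6}$$
*In particular, if (3) holds and $k=k_s$, then (2) holds whenever $k=n$ or*
$$\tau:=16\mu\eta\,\frac{k(n-k)(n-1)}{n^2}\ge1.$$
*For sampling with replacement, (6) holds with $1/k$ in place of its last fraction.*

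The pseudocode of the source paper uses each sample size one epoch later than the formula for $B_s$ suggests. Inequality (6) is stated for the size actually used, so it covers either convention.

## Evaluation of the bounds

### Settings

Let $n$ be even, $0<\mu\le L$ and $0<\sigma\le L$. On the real line, take

$$f_i(\omega)=\sigma_i\omega+\frac\mu2\omega^2,\tag{7}$$

where half of the $\sigma_i$ equal $\sigma$ and half equal $-\sigma$. These are $L$-Lipschitz linear losses with an $\ell_2$ regulariser. Assumptions 1–3 hold, $\omega_*=0$, and $e$ is the sample mean of the $\sigma_i$.

### Regularised linear losses

**Theorem 3.** *On instance (7) with $0<\eta<1/L$, every epoch with a nonempty sample, drawn with or without replacement, satisfies*
$$\mathbb Eh(\tilde\omega^+)\ge\Big(1-\frac2{\mu\eta m}\Big)\frac{\mathbb Ee^2}{2\mu}.\tag{8}$$
*Suppose also that $\sigma=L$ and $\eta L<1/6$, and that the first sampled epoch uses $k=k_s<n$ instances without replacement. If $\tau\le2/3$, then (2) fails in that epoch for all large $m$, although (3) holds.*

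First, the theorem gives a concrete counterexample. Take
$$n=2,\quad\mu=L=1,\quad\sigma=\tfrac12,\quad\eta=\tfrac1{200},\quad m=800,\quad\epsilon=\log(2/\alpha).$$
The left side of (3) is $3.88$. The first sampled epoch starts at the optimum and uses one instance, so $e^2=1/4$. By (8), the left side of (2) is at least $1/16$. The right side is at most $8\eta/(1-2\eta)=4/99<1/16$.

This example applies under both sampling rules and both indexing conventions, if an empty sample is read as $g=0$. The iterates stay in $[-\frac12,\frac12]$, where every $|\nabla f_i|$ is at most $L$. The example also applies if the regulariser is left out of the updates, as in a literal reading of the source paper's pseudocode. In that case $\omega_t=-t\eta e$, which is at least as far from the optimum as the iterate in (13) below.

Second, the failure is not confined to the first epoch. On (7), all iterates satisfy $|\omega|\le\sigma/\mu$. Fix any epoch with $\mathbb Ee^2>0$, and let $\eta\to0$ and $\eta m\to\infty$. The right side of (2) tends to zero, while the lower bound (8) tends to $\mathbb Ee^2/(2\mu)$. Changing the constant $8$ in $B_s$ therefore cannot repair (2).

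Third, taking $\tilde\omega=\omega_*$ and $m\to\infty$ shows that the residual in (5) is optimal within the factor $1/(1-\eta L)$. Under (3), this factor is less than $6/5$.

Finally, the source paper infers that accuracy $1/n$ costs $O(\ln^2n)$ gradients, and this also fails. Keep the numerical parameters above, let $n>8$ be even, and translate (7) so that $\omega_*=1/2$. The initial error is $1/8$. By (8), an epoch with $k\le n$ samples ends with expected error at least $(n-k)/(16kn)$. Accuracy $1/n$ thus requires $k\ge n/17$.

### Non-convex components

**Theorem 4.** *If convexity of the $f_i$ is removed from Assumption 1, then (2) can fail under (3) and the remaining assumptions, even when $k_s=n$ and $e=0$.*

## Conclusion

The printed convergence theorem for SAMPLEVR is false, because reusing a sampled gradient leaves an error that does not vanish with the learning rate. The corrected theorem has a nearly optimal residual and a better contraction factor. It follows from one telescoping sum, without the second-moment lemma of the usual SVRG analysis.

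## Support materials

### Proof of Theorem 1

Put
$$\theta=\eta L,\qquad y=\theta\tilde\omega+(1-\theta)\omega_*,\qquad u_t=\omega_t-y,\qquad b=\frac{\mathbb E\|e\|^2}{2\mu(1-\theta)}.$$

**Comparison with the snapshot and the optimum.** Write $f=f_{i_t}$ and $x=\tilde\omega+v_t/L$. By Assumption 1,
$$f(\omega_t)+\langle\nabla f(\omega_t),x-\omega_t\rangle\le f(x)\le f(\tilde\omega)+\tfrac1L\langle\nabla f(\tilde\omega),v_t\rangle+\tfrac1{2L}\|v_t\|^2.$$
Rearranging and averaging over $i_t$ gives the classical inequality (Nesterov 2004, Theorem 2.1.5)
$$h(\omega_t)-h(\tilde\omega)\le\langle\nabla F(\omega_t),\omega_t-\tilde\omega\rangle-\tfrac1{2L}\mathbb E_t\|v_t\|^2.\tag{9}$$
By Assumption 2,
$$h(\omega_t)\le\langle\nabla F(\omega_t),\omega_t-\omega_*\rangle-\tfrac\mu2\|\omega_t-\omega_*\|^2.\tag{10}$$

Add $\theta$ times (9) to $1-\theta$ times (10). The inner products combine to $\langle\nabla F(\omega_t),u_t\rangle$. The vector $y-\omega_*$ is fixed and $\mathbb Ee=0$, so (4) gives
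$$\mathbb E\langle\nabla F(\omega_t),u_t\rangle=\mathbb E\langle\gamma_t,u_t\rangle-\mathbb E\langle e,\omega_t-\omega_*\rangle.$$
Now use $-\langle e,a\rangle-\frac c2\|a\|^2\le\|e\|^2/(2c)$ with $a=\omega_t-\omega_*$ and $c=\mu(1-\theta)$. This yields
$$\mathbb Eh(\omega_t)\le\theta h(\tilde\omega)+b+\mathbb E\Big[\langle\gamma_t,u_t\rangle-\frac\eta2\|v_t\|^2\Big].\tag{11}$$

**Telescoping.** Let $r_t=\|u_t+\eta g\|^2$. The update rule gives $r_{t+1}=\|u_t-\eta v_t\|^2$, so
$$\frac{r_t-r_{t+1}}{2\eta}=\langle\gamma_t,u_t\rangle-\frac\eta2\|v_t\|^2+\frac\eta2\|g\|^2.\tag{12}$$
The bracket in (11) is therefore at most $(r_t-r_{t+1})/(2\eta)$. Since $v_0=0$, Assumption 2 gives
$$r_1=(1-\theta)^2\|\tilde\omega-\omega_*\|^2\le\frac{2(1-\theta)^2}{\mu}h(\tilde\omega).$$
Sum (11) over $t=1,\dots,m-1$ and add $h(\omega_0)=h(\tilde\omega)$:
$$m\,\mathbb Eh(\tilde\omega^+)\le\Big[m\theta+(1-\theta)\frac{\mu\eta+1-\theta}{\mu\eta}\Big]h(\tilde\omega)+(m-1)b.$$
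As $\mu\eta\le\theta$, dividing by $m$ proves (5). ∎

### Proof of Theorem 2

Condition on $\tilde\omega_s$. Put $z_i=\nabla f_i(\tilde\omega_s)-\nabla F(\tilde\omega_s)$ and $V=\frac1n\sum_i\|z_i\|^2\le L^2$. Since $\sum_i z_i=0$, we have $\mathbb Ee=0$, and a uniform pair of distinct indices satisfies $\mathbb E\langle z_i,z_j\rangle=-V/(n-1)$. Hence, without replacement,
$$\mathbb E\|e\|^2=\frac1{k^2}\Big(kV-\frac{k(k-1)V}{n-1}\Big)=\frac{(n-k)V}{k(n-1)}.$$
With replacement, the cross terms vanish and $\mathbb E\|e\|^2=V/k$. Applying Theorem 1 and averaging over $\tilde\omega_s$ gives both forms of (6).

Under (3) we have $\eta L<1/6$, and
$$\rho\le\eta L+\frac1{\mu\eta m}<\delta.$$
For $k=n$, the residual in (6) is zero. For $k<n$, its ratio to $B_s$ is
$$\frac{1-2\eta L}{(1-\eta L)\tau},$$
which is less than $1$ when $\tau\ge1$. ∎

### Proof of Theorem 3

On (7), $\gamma_t=\mu\omega_t+e$ for every choice of $i_t$. With $q=1-\mu\eta\in(0,1)$, it follows that
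$$\omega_t=q^t\tilde\omega-(1-q^t)\frac e\mu.\tag{13}$$
Since $|e|\le\sigma$, this also shows that the interval $[-\sigma/\mu,\sigma/\mu]$ is invariant.

The error has mean zero given $\tilde\omega$, so
$$\mathbb Eh(\omega_t)\ge(1-q^t)^2\,\frac{\mathbb Ee^2}{2\mu}\ge(1-2q^t)\frac{\mathbb Ee^2}{2\mu}.$$
Averaging over $t$ and using $\sum_tq^t\le1/(\mu\eta)$ proves (8).

The first sampled epoch starts at $\omega_*$, so the right side of (2) equals $B_s$. For $\sigma=L$, the variance formula above gives
$$\frac{\mathbb Ee^2}{2\mu}=\frac{1-2\eta L}{\tau}\,B_s.$$
This exceeds $B_s$, because $\tau\le2/3<1-2\eta L$. For all large $m$, condition (3) holds and (8) contradicts (2). ∎

### Proof of Theorem 4

Take $n=2$, $L=1$, $\mu=0.01$, $a=0.99$ and $\eta=0.1$. Condition (3) holds for $m>2500$. Let $H(x)=x^2/2$ for $|x|\le1$ and $H(x)=|x|-1/2$ otherwise. With $x=\omega-\omega_*$, define
$$f_\pm(\omega)=\frac\mu2x^2\pm aH(x).$$
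The upper bound in Assumption 1 holds, as do Assumptions 2 and 3.

Run an epoch from $\tilde\omega=0$ with $k_s=n$ and the exact gradient. Given $m$, choose $\omega_*\ne0$ so small that all of the finitely many trajectories stay in $|x|\le1$. Then
$$x_{t+1}=(1-\mu\eta)x_t\mp\eta a(x_t-x_0),$$
with independent fair signs. Consequently $\operatorname{Var}x_2=(\eta^2a\mu x_0)^2>0$, and
$$\operatorname{Var}x_{t+1}\ge\big((1-\mu\eta)^2+\eta^2a^2\big)\operatorname{Var}x_t\ge1.007\operatorname{Var}x_t.$$
It follows that
$$\frac{\mathbb Eh(\tilde\omega^+)}{h(\tilde\omega)}\ge\frac{\operatorname{Var}x_{m-1}}{mx_0^2}\ge\frac{(\eta^2a\mu)^2\,1.007^{\,m-3}}m,$$
which tends to infinity with $m$. Since $B_s=0$, inequality (2) would bound this ratio by $\delta<1$. ∎

## References

Allen-Zhu, Z. 2017. Katyusha: The first direct acceleration of stochastic gradient methods. In *Symposium on Theory of Computing*. arXiv:1603.05953.

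*Analysis of the Variance Reduction in SVRG and a New Acceleration Method.* Manuscript (the source paper).

Babanezhad, R.; Ahmed, M. O.; Virani, A.; Schmidt, M.; Konečný, J.; and Sallinen, S. 2015. Stop wasting my gradients: Practical SVRG. In *Advances in Neural Information Processing Systems*. arXiv:1511.01942.

Chiang, C.-K.; Yang, T.; Lee, C.-J.; Mahdavi, M.; Lu, C.-J.; Jin, R.; and Zhu, S. 2012. Online optimization with gradual variations. In *Conference on Learning Theory*.

Frostig, R.; Ge, R.; Kakade, S. M.; and Sidford, A. 2015. Competing with the empirical risk minimizer in a single pass. In *Conference on Learning Theory*. arXiv:1412.6606.

Johnson, R., and Zhang, T. 2013. Accelerating stochastic gradient descent using predictive variance reduction. In *Advances in Neural Information Processing Systems*, 315–323.

Joulani, P.; Raj, A.; György, A.; and Szepesvári, C. 2020. A simpler approach to accelerated optimization: Iterative averaging meets optimism. In *International Conference on Machine Learning*, 4984–4993.

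Lei, L., and Jordan, M. I. 2017. Less than a single pass: Stochastically controlled stochastic gradient. In *Artificial Intelligence and Statistics*. Corrected version, arXiv:1609.03261.

Lodhi, A. 2026. Variance reduction note 4: The convergence of SVRG. arXiv:2611.05075.

Nesterov, Y. 2004. *Introductory Lectures on Convex Optimization*. Kluwer.

Rakhlin, A., and Sridharan, K. 2013. Online learning with predictable sequences. In *Conference on Learning Theory*.

Shah, V.; Asteris, M.; Kyrillidis, A.; and Sanghavi, S. 2016. Trading-off variance and complexity in stochastic gradient descent. arXiv:1603.06861.
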